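\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\kk}{\mathcal K}
\newcommand{\kl}{\mathcal{KL}}
\newcommand{\cc}{\mathcal C}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sq}{sq}
\DeclareMathOperator{\dist}{dist}

\title{\bf A Cycle Condition for the ISS Superposition Theorem\\ for Ordinary Differential Equations with Delayed Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

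\begin{abstract}
For ordinary differential equations, input-to-state stability (ISS) is equivalent to global stability (GS) together with the asymptotic gain (AG) property. This paper determines when the equivalence survives finitely many constant delays in the inputs. A graph records which delayed inputs meet in a common term of the right-hand side. For locally Lipschitz systems without state delays, the equivalence holds for all systems with a given graph if and only if every cycle has zero net delay. Otherwise it fails already in dimension one, and the smooth five-dimensional systems with GS and AG do not even form a Borel set. For systems with delayed inputs, this answers a question of Tiwari, Wang and Jiang in the negative. Two further results hold for right-hand sides that are Lipschitz on bounded sets. For any graph, and with state delays allowed, ISS is equivalent to GS plus AG for relaxed inputs. Under the cyclic small-gain condition, a network of GS and AG subsystems is ISS even if the subsystems are not, provided that each subsystem either has no delay in its own state or is affine in its undelayed external input.
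\end{abstract}

\section{Introduction}

Input-to-state stability (ISS) is often verified in two steps. One bounds the state in terms of the initial state and the input (global stability, GS). One then bounds the upper limit of each trajectory in terms of the input alone (asymptotic gain, AG). By the superposition theorem of Sontag and Wang \cite{SW}, these two properties imply ISS for ordinary differential equations, although AG asks for no uniformity. This reduces the ISS small-gain theorem of \cite{JTP} to short computations with suprema and upper limits.

Tiwari, Wang and Jiang \cite{TWJ} carried out these computations for networks of systems $\dot x(t)=f(x_t,v_t,u(t))$, in which the signal $v$ from the neighbors enters with delays. They obtained GS and AG for the network, and left open whether GS and AG amount to ISS in the presence of delays; see also the survey \cite{MP}. The later superposition theorems in \cite{MW} and \cite{MWCB} assume a uniform type of attractivity, and the ISS small-gain theorems in \cite{KJ} and \cite{M} start from uniform estimates. For retarded systems without inputs, GS and attractivity do imply uniform attractivity \cite{KPCW}. The delay system in \cite{MH}, whose asymptotic stability is not uniform, has unbounded reachable sets and so is not GS. Counterexamples in other infinite-dimensional settings are given in \cite{MW} and \cite{Sch}.

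This paper settles the effect of discrete delays in the \emph{inputs}. For the class of \cite{TWJ} the answer is negative: the scalar polynomial system
\begin{equation}\label{e-ex}
\dot x(t)=-\Big[\big(1-v(t)v(t-1)\big)^2+\big(1+v(t)v(t-\sqrt2)\big)^2\Big]x(t)
\end{equation}
is GS, and all its trajectories tend to zero, but it is not ISS. Our main result, Theorem~\ref{t-main}, identifies the obstruction. Among systems without state delays, the superposition theorem holds for a given arrangement of input delays exactly when no cycle of an associated graph has a nonzero net delay. If some cycle has one, then GS plus AG cannot be characterized by the existence of comparison functions satisfying any Borel condition.

Theorem~\ref{t-net} shows that this failure does not spread to networks. The hypotheses of \cite{TWJ} give ISS of the interconnection, provided each subsystem has no delay in its own state or is affine in its external input. Both theorems rest on a superposition theorem for relaxed inputs, Theorem~\ref{t-ens}, which allows state delays and any arrangement of discrete input delays. Right-hand sides are Lipschitz on bounded sets throughout. We do not address the special case $\dot x=f(x_t,u(t))$ with $f$ nonlinear in $u$, which is also discussed in \cite{TWJ}, beyond what Theorem~\ref{t-ens} says about it.

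Two tools are adapted from earlier work. One is the approximation of relaxed trajectories on a half-line by solving backward in time \cite{SW,ISW}. The other is the relaxation of delayed controls \cite{Warga,RV,WZ,RWZ}. The role of ergodicity of the shifts in such problems is pointed out in \cite{Step}.

\emph{Notations.} We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm of a state segment. For an input $v=(v_1,\dots,v_p)$ we put $\|v\|=\max_i\operatorname{ess\,sup}|v_i|$. The classes $\kk$, $\kk_\infty$ and $\kl$ are the usual classes of continuous comparison functions. We set $\sgn 0=1$. A \emph{Suslin} (or analytic) subset of a Polish space is a continuous image of a Borel subset of a Polish space.

\section{Preliminaries}

Fix $\theta\ge0$. Let $\mathcal X=C([-\theta,0];\R^n)$ and $x_t(s)=x(t+s)$. An \emph{input} is a bounded measurable function $v:\R\to\R^p$. Only its values on $[-\theta,\infty)$ will affect trajectories.

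\begin{definition}
A \emph{pattern} is a finite bipartite graph, with parallel edges allowed, whose vertices are \emph{channels} $i=1,\dots,p$ and \emph{terms} $\alpha=1,\dots,q$. Each edge $e$ joins a channel $i(e)$ to a term $\alpha(e)$ and carries a delay $\tau_e\in[0,\theta]$.
\end{definition}

Put $w_e(t)=v_{i(e)}(t-\tau_e)$, and let $w_\alpha$ be the vector of all $w_e$ with $\alpha(e)=\alpha$. A \emph{system with this pattern} has the form
\begin{equation}\label{e-sys}
\dot x(t)=\sum_{\alpha=1}^q f_\alpha\big(x_t,w_\alpha(t)\big),\qquad x_0=\xi\in\mathcal X,
\end{equation}
where each $f_\alpha$ is Lipschitz on bounded sets. It has \emph{no state delay} if each $f_\alpha$ depends on $x_t$ only through $x(t)$. An undelayed input is a channel whose edges all have delay zero.

A cycle of the graph can be listed as $e_1,e_1',\dots,e_m,e_m'$, where $\alpha(e_j)=\alpha(e_j')$, $i(e_j')=i(e_{j+1})$ and $e_{m+1}=e_1$. Its channels $i(e_1),\dots,i(e_m)$ are distinct. Two parallel edges form a cycle with $m=1$.

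\begin{definition}
The \emph{net delay} of a cycle is $\sum_{j=1}^m(\tau_{e_j}-\tau_{e_j'})$. A pattern is \emph{balanced} if every cycle has net delay zero.
\end{definition}

For instance, the pattern of $f_1(x,v(t))+f_2(x,v(t-1))$ is balanced, and that of $f(x,v(t),v(t-1))$ is not. The pattern of
\[
f_1\big(x,v_1(t),v_2(t-a)\big)+f_2\big(x,v_1(t-b),v_2(t-c)\big)
\]
is balanced exactly when $c=a+b$.

\begin{definition}
System \eqref{e-sys} is ISS, GS or AG if its trajectories exist for all $t\ge0$ and there are $\beta\in\kl$ and $\sigma,\gamma\in\kk$ such that, for all $\xi$ and $v$,
\begin{align*}
&\text{(ISS)}& |x(t)|&\le\max\{\beta(\|\xi\|,t),\gamma(\|v\|)\}\quad(t\ge0),\\
&\text{(GS)}& |x(t)|&\le\max\{\sigma(\|\xi\|),\gamma(\|v\|)\}\quad(t\ge0),\\
&\text{(AG)}& \limsup_{t\to\infty}|x(t)|&\le\gamma(\|v\|).
\end{align*}
The property holds \emph{with zero gain} if $\gamma$ can be replaced by $0$.
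\end{definition}

Clearly ISS implies GS and AG. The next lemma is a version of the uniform limit criterion of \cite{SW,MW}. It is proved in Appendix A.

\begin{lemma}\label{l-unif}
Let \eqref{e-sys} be GS and let $\rho\in\kk_\infty$. Suppose that for all $\ve,R>0$ there is a time $T(\ve,R)$ such that no trajectory with $\rho(\|v\|)\le\ve$ satisfies $\ve\le\|x_t\|\le R$ throughout $[0,T(\ve,R)]$. Then \eqref{e-sys} is ISS.
\end{lemma}

\section{Superposition and Small-Gain Theorems for Delayed Inputs}

\begin{theorem}\label{t-main}
Fix a pattern, and consider the systems \eqref{e-sys} with this pattern and no state delay. The following are equivalent:
\begin{itemize}
\item[(a)] the pattern is balanced;
\item[(b)] every such system that is GS and AG is ISS;
\item[(c)] every scalar real-analytic system that is GS and AG with zero gain is ISS;
\item[(d)] every planar polynomial system that is linear in $x$, and GS and AG with zero gain, is ISS;
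\item[(e)] among the $C^\infty$ systems with $n=5$, those that are GS and AG form a Suslin set.
\end{itemize}
In (e), the tuples $(f_\alpha)$ carry the topology of locally uniform convergence of all derivatives.
\end{theorem}

The theorem remains true if the three properties are defined with continuous inputs only, as is done for delayed inputs in \cite{TWJ}; see Remark~\ref{r-cont}.

Statement (e) concerns the possibility of repairing (b) by weakening ISS. Consider any condition of the form ``there is a $V$ in a given Polish space such that $(f,V)$ lies in a given Borel set''. Here $V$ may be a list of comparison functions, or a Lyapunov function from a Polish function space. Such a condition defines a Suslin set of systems. For an unbalanced pattern, therefore, no such condition is equivalent to GS plus AG.

Consider next the network of \cite{TWJ}, with subsystems
\begin{equation}\label{e-net}
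\dot x_i(t)=f_i\big((x_i)_t,\ ((v_j)_t)_{j\ne i},\ u_i(t)\big),\qquad 1\le i\le\nu,
\end{equation}
and interconnection $v_j=x_j$. The $v_j$ are continuous vector signals on $[-\theta,\infty)$ with $\|v_j\|=\sup|v_j|$, and the $u_i$ are measurable. The dependence on the segments $(v_j)_t$ is not restricted to discrete delays.

\begin{theorem}\label{t-net}
Let each $f_i$ be Lipschitz on bounded sets, and let it either depend on $(x_i)_t$ only through $x_i(t)$ or be affine in $u_i$. Suppose there are $\sigma_i,\gamma_{ij},\gamma_i^u\in\kk$ such that, for all initial states $\xi_i$ and all bounded inputs,
\begin{align}
|x_i(t)|&\le\max_{j\ne i}\big\{\sigma_i(\|\xi_i\|),\gamma_{ij}(\|v_j\|),\gamma_i^u(\|u_i\|)\big\}\quad(t\ge0),\label{e-gsi}\\
\limsup_{t\to\infty}|x_i(t)|&\le\max_{j\ne i}\big\{\gamma_{ij}(\|v_j\|),\gamma_i^u(\|u_i\|)\big\}.\label{e-agi}
\end{align}
Suppose also that for all $l\ge2$ and all distinct $i_1,\dots,i_l$,
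\begin{equation}\label{e-sg}
\gamma_{i_1i_2}\circ\gamma_{i_2i_3}\circ\dots\circ\gamma_{i_li_1}(s)<s\qquad(s>0).
\end{equation}
Then the interconnection is ISS with respect to $u=(u_1,\dots,u_\nu)$.
\end{theorem}

Conditions \eqref{e-gsi}--\eqref{e-sg} are those of \cite[Theorem 1]{TWJ}, where the conclusion is GS and AG. By Theorem~\ref{t-main} the subsystems need not be ISS, so Theorem~\ref{t-net} does not follow by applying a small-gain theorem for ISS subsystems.

\subsection{An Example}

We verify the claims about \eqref{e-ex}. Let $H(t)\ge0$ be the expression in brackets. Since $|x|$ does not increase, the system is GS with zero gain.

Suppose $\int_0^\infty H<\infty$ for some input, and put $s=\sgn v$. Then
\[
|s(t)-s(t-1)|+|s(t)+s(t-\sqrt2)|\le2H(t).
\]
Hence $s(\cdot+N)$ converges in $L^1_{\rm loc}$, as the integer $N$ tends to infinity, to a $1$-periodic function $s_\infty$ with $s_\infty(t)=-s_\infty(t-\sqrt2)$. As $e^{2\pi\mathrm i k\sqrt2}\ne-1$ for $k\in\Z$, all Fourier coefficients of $s_\infty$ vanish. This contradicts $|s_\infty|=1$. (It is the classical fact that an irrational rotation has no measurable two-coloring.) So $\int_0^\infty H=\infty$ for every input, and every trajectory tends to zero.

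Now let $\delta>0$ be small. Choose a positive integer $k$ with $k\sqrt2$ within $\delta$ of $\frac12+\Z$, and let $v(t)=\sgn\sin2\pi kt$. Then $H=4$ on a fraction at most $2\delta$ of each period, and $H=0$ elsewhere. Thus $|x(N)|\ge e^{-8\delta N}|x(0)|$. Letting $\delta\to0$, an ISS estimate would give $R\le\max\{\beta(R,N),\gamma(1)\}$ for all $R$ and $N$, which is false.

Although \eqref{e-ex} is not ISS, it satisfies \eqref{e-gsi} and \eqref{e-agi} with any gain of class $\kk$. Its feedback connection with any second subsystem as in Theorem~\ref{t-net} is therefore ISS, however large the gain of that subsystem.

\section{Ensembles of Inputs}

The positive results are obtained by enlarging the set of inputs to a compact one.

\subsection{A Superposition Theorem for Ensembles}

A \emph{Young measure} on a compact metric space $\cc$ is a measurable map $t\mapsto\mu_t$ from $\R$ to the probability measures on $\cc$, defined up to null sets. We write $\mu^k\to\mu$ if $\int\phi\,d\mu_t^k\to\int\phi\,d\mu_t$ weak$^*$ in $L^\infty(\R)$ for each continuous $\phi$. The Young measures form a compact metrizable space, and those of the form $\delta_{\zeta(t)}$ with $\zeta$ measurable are dense in it. This is \cite[Ch.~IV]{Warga}, applied on each unit interval.

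Choose a spanning forest of the pattern. There are real numbers $a_\alpha,b_i$ such that
\[
\ell_e:=\tau_e-a_{\alpha(e)}-b_{i(e)}
\]
vanishes on the forest. For any other edge, $\ell_e$ is, up to sign, the net delay of the cycle that it closes. Let $G\subset\R$ be the additive group generated by the $\ell_e$. Then $G=\{0\}$ for a balanced pattern.

Let $\cc_r$ be the set of maps $z:G\to[-r,r]^p$. It is compact and metrizable in the product topology. Define
\[
(S^gz)(g')=z(g+g'),\qquad \pi_\alpha z=\big(z_{i(e)}(-\ell_e)\big)_{\alpha(e)=\alpha}.
\]

\begin{definition}
An \emph{ensemble of amplitude $r$} is a Young measure $\mu$ on $\cc_r$ such that, for each $g\in G$ and almost every $t$, the measure $\mu_{t+g}$ is the image of $\mu_t$ under $S^g$. The corresponding \emph{averaged system} is
\begin{equation}\label{e-av}
\dot x(t)=\sum_\alpha\int f_\alpha(x_t,\pi_\alpha z)\,d\mu_{t-a_\alpha}(z).
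\end{equation}
\end{definition}

Given an input with $\|v\|\le r$, put $\tilde v_i(t)=v_i(t-b_i)$ and $z^v(t)=(\tilde v(t+g))_{g\in G}$. Then $\delta_{z^v(t)}$ is an ensemble. Since $w_\alpha(t)=\pi_\alpha z^v(t-a_\alpha)$, its averaged system is \eqref{e-sys}.

\begin{theorem}\label{t-ens}
A system \eqref{e-sys}, with any pattern and possibly with state delays, is ISS if and only if it is GS and there is $\gamma\in\kk$ with the following property: for every $r>0$ and every ensemble of amplitude $r$, each bounded solution of \eqref{e-av} on $[0,\infty)$ satisfies $\limsup_{t\to\infty}|x(t)|\le\gamma(r)$.
\end{theorem}

The next proposition is the form of the relaxation theorems of \cite{RV,WZ,RWZ} that we need. We prove it with a Rokhlin tower.

\begin{proposition}\label{p-dense}
The ensembles of amplitude $r$ form a compact set. Those given by inputs with $\|v\|\le r$ are dense in it.
\end{proposition}

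\begin{lemma}\label{l-conv}
Let $\mu^k\to\mu$ be ensembles of amplitude $r$. Let $x^k$ be uniformly bounded solutions of the corresponding averaged systems on $[0,T_k]$, with $T_k\to\infty$ and $x_0^k\to\xi$. Then $x^k$ converges locally uniformly to the solution of \eqref{e-av} with $x_0=\xi$.
\end{lemma}

\begin{proof}
The derivatives $\dot x^k$ are uniformly bounded for $t\ge0$. So every subsequence has a further subsequence with a locally uniform limit $x$. In the integral equation for $x^k$, replacing $x_s^k$ by $x_s$ causes an error that tends to zero. The function $f_\alpha(x_s,\pi_\alpha z)$ is continuous on $[0,t]\times\cc_r$, hence a uniform limit of finite sums of products $\psi(s)\phi(z)$. We may therefore pass to the limit. Thus $x$ solves \eqref{e-av}, and that solution is unique.
\end{proof}

\subsection{Proof of Proposition~\ref{p-dense}}

The identities $\int\phi\,d\mu_{t+g}=\int\phi\circ S^g\,d\mu_t$ are preserved by weak$^*$ limits. This gives compactness.

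Let $\mu$ be an ensemble. Functions of finitely many coordinates are dense in $C(\cc_r)$. So fix a finite set $D\subset G$, a bounded interval $J$ and $\ve>0$. It suffices to find a set $\Omega\subset J$ with $|J\setminus\Omega|<\ve$, and inputs $v^k$ with $\|v^k\|\le r$, such that
\begin{equation}\label{e-goal}
\phi\big(z^{v^k}(t)\big)\to\int\phi\,d\mu_t\quad\text{weak$^*$ in }L^\infty(\Omega)
\end{equation}
for each continuous $\phi$ depending only on the coordinates in $D$. For $G=\{0\}$ this is the classical density theorem.

Otherwise $G$ has a $\Z$-basis $g_1,\dots,g_d$, and these numbers are rationally independent. Let the integer $M$ bound the absolute values of the coordinates of the elements of $D$. For an integer $N>2M$ let
\[
\Lambda=\Big\{\sum_j n_jg_j:\ n_j\in\{0,\dots,N-1\}\Big\}.
\]
Let $\delta>0$. By Kronecker's theorem there are arbitrarily large $\omega_1,\dots,\omega_d$ such that, modulo $1$, $\omega_jg_j$ is within $\delta$ of $1/N$, and $\omega_jg_{j'}$ is within $\delta$ of $0$ for $j'\ne j$. Writing $\{\cdot\}$ for the fractional part, put
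\[
\kappa(t)=\sum_j\big\lfloor N\{\omega_jt\}\big\rfloor g_j\in\Lambda,\qquad
B=\{b\in\R:\ \kappa(b+g)=g\text{ for all }g\in\Lambda\}.
\]
The sets $B+g$, $g\in\Lambda$, are disjoint, because $\kappa=g$ on $B+g$.

Let $\Omega$ be the set of $t\in J$ for which every $\{\omega_jt\}$ lies in $[M/N,1-M/N]$ and has distance greater than $dN\delta$ from $N^{-1}\Z$. As the $\omega_j$ tend to infinity, the upper limit of $|J\setminus\Omega|$ is at most $d(2M/N+2dN^2\delta)|J|$. Choosing first $N$, then $\delta$, and then the $\omega_j$, we obtain $|J\setminus\Omega|<\ve$.

If $t\in\Omega$, $g\in G$ and $\kappa(t)+g\in\Lambda$, the choice of the $\omega_j$ gives $\kappa(t+g)=\kappa(t)+g$. Hence $t-\kappa(t)\in B$ for $t\in\Omega$. Also $\kappa(t)+D\subset\Lambda$ for these $t$.

Take measurable $\zeta^k:\R\to\cc_r$ with $\delta_{\zeta^k}\to\mu$. Define $v^k$ by
\[
\tilde v^k(b+g)=\zeta^k(b)(g)\qquad(b\in B,\ g\in\Lambda),
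\]
and $\tilde v^k=0$ elsewhere. On the part of $\Omega$ where $\kappa=g$,
\[
\phi\big(z^{v^k}(t)\big)=\phi\big(S^g\zeta^k(t-g)\big)\ \to\ \int\phi\circ S^g\,d\mu_{t-g}=\int\phi\,d\mu_t
\]
in the weak$^*$ sense. This proves \eqref{e-goal}.\qed

\subsection{Proof of Theorem~\ref{t-ens}}

Suppose the system is ISS. By Proposition~\ref{p-dense} and Lemma~\ref{l-conv}, each solution of \eqref{e-av} is a locally uniform limit of trajectories with the same initial state and with $\|v\|\le r$. It therefore satisfies $|x(t)|\le\max\{\beta(\|\xi\|,t),\gamma(r)\}$.

For the converse we may assume $\gamma\in\kk_\infty$. We check the hypothesis of Lemma~\ref{l-unif} with $\rho=2\gamma$. If it fails for some $\ve$ and $R$, there are trajectories $x^k$ with $\|v^k\|\le r:=\rho^{-1}(\ve)$ and $\ve\le\|x_t^k\|\le R$ on $[0,k+\theta]$. Shift time by $\theta$, so that the initial states become uniformly Lipschitz. Along a subsequence, both the initial states and the ensembles of the $v^k$ converge. Lemma~\ref{l-conv} gives a solution of \eqref{e-av} with $\ve\le\|x_t\|\le R$ for all $t\ge0$. Then $\limsup|x(t)|\ge\ve>\gamma(r)$, a contradiction.\qed

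\subsection{Proof of Theorem~\ref{t-main} for Balanced Patterns}

The first lemma is the backward construction of \cite{SW,ISW}.

\begin{lemma}\label{l-track}
Let $\bar x:[0,\infty)\to\R^n$ be continuous. On the tube $|y-\bar x(t)|\le1$, let $F(y,t)$ be bounded, measurable in $t$ and $L$-Lipschitz in $y$. Suppose that for all integers $N\ge0$ and all $t\in[N,N+1]$,
\begin{equation}\label{e-defect}
\Big|\bar x(N+1)-\bar x(t)-\int_t^{N+1}F(\bar x(s),s)\,ds\Big|\le\delta_N:=\tfrac14e^{-(L+1)(N+1)}.
\end{equation}
Then $\dot y=F(y,t)$ has a solution on $[0,\infty)$ with $y(t)-\bar x(t)\to0$.
\end{lemma}

\begin{proof}
For an integer $k$, solve backward from $y^k(k)=\bar x(k)$. Let $E_N$ be the maximum of $|y^k-\bar x|$ on $[N,N+1]$ for $N<k$, and let $E_k=0$. While $y^k$ is in the tube, Gronwall's inequality gives $E_N\le e^L(E_{N+1}+\delta_N)$. Thus
\[
E_N\le\sum_{j\ge N}e^{L(j-N+1)}\delta_j\le\tfrac14e^{-N}.
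\]
So $y^k$ stays in the tube on $[0,k]$. A locally uniform limit of a subsequence is the required solution.
\end{proof}

\begin{lemma}\label{l-glue}
Let $\phi_\alpha(y,z,t)$, $1\le\alpha\le q$, be continuous on $\R^n\times[-r,r]^p\times[0,\infty)$. Assume that on bounded sets of $y$ they are bounded and Lipschitz in $y$, uniformly in $(z,t)$. Let $\mu$ be a Young measure on $[-r,r]^p$, and let $\bar x$ be a bounded solution on $[0,\infty)$ of
\[
\dot x=\sum_\alpha\int\phi_\alpha(x,z,t)\,d\mu_{t-a_\alpha}(z).
\]
Then there are a continuous $\zeta:\R\to[-r,r]^p$ and a solution of $\dot y=\sum_\alpha\phi_\alpha(y,\zeta(t-a_\alpha),t)$ with $y(t)-\bar x(t)\to0$.
\end{lemma}

\begin{proof}
The constant $L$ in Lemma~\ref{l-track} can be chosen independently of $\zeta$, so it suffices to arrange \eqref{e-defect}. Put $\psi_\alpha(s,z)=\phi_\alpha(\bar x(s+a_\alpha),z,s+a_\alpha)$ for $s\ge-a_\alpha$, and $\psi_\alpha=0$ otherwise. For an interval $I$ let
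\[
\Delta_\alpha(I,\zeta)=\int_I\Big[\psi_\alpha(s,\zeta(s))-\int\psi_\alpha(s,z)\,d\mu_s(z)\Big]ds.
\]
Take $\zeta^k$ with $\delta_{\zeta^k}\to\mu$. Then $\Delta_\alpha(I,\zeta^k)\to0$ for each bounded $I$. As the integrands are bounded, the convergence is uniform over $I\subset[j,j+1]$ for each $j\in\Z$.

Given any numbers $\ve_j>0$, set $\zeta=\zeta^{k_j}$ on $[j,j+1)$, with $k_j$ so large that $|\Delta_\alpha(I,\zeta)|\le\ve_j$ for all $\alpha$ and all $I\subset[j,j+1]$. By Lusin's theorem, $\zeta$ can be made continuous, with values in the cube, by changing it on a set of arbitrarily small measure in each $[j,j+1]$. We do this so that the bounds hold with $2\ve_j$.

The quantity inside the norm in \eqref{e-defect} is, up to sign, a sum of at most $2q$ such integrals, with $|j-N|\le1+\max_\alpha|a_\alpha|$. Each $j$ occurs for only finitely many $N$. So \eqref{e-defect} holds if the $\ve_j$ are small enough.
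\end{proof}

Now assume (a), and let a system without state delay be GS and AG. Since $G=\{0\}$, we have $\cc_r=[-r,r]^p$. Apply Lemma~\ref{l-glue} with $\phi_\alpha=f_\alpha(y,\pi_\alpha z)$, and put $v_i(t)=\zeta_i(t+b_i)$. It follows that each bounded solution of \eqref{e-av} is asymptotic to a trajectory with a continuous input of norm at most $r$. So it satisfies the AG bound, and Theorem~\ref{t-ens} gives (b).

Statements (c) and (d) are special cases of (b). For (e), consider the triples $(f,\beta,\gamma)$ with $\beta,\gamma$ continuous for which the ISS estimate holds. They form a closed set, by continuous dependence of solutions on $f$. The classes $\kk$ and $\kl$ are Borel sets for locally uniform convergence. Hence the ISS systems are the projection of a Borel set, and (e) follows from (b).\qed

\subsection{Proof of Theorem~\ref{t-net}}

We first recall the elimination step of \cite{TWJ}. Let $\Gamma$ be the maximum of the identity and of all $\gamma_{i_1i_2}\circ\dots\circ\gamma_{i_{l-1}i_l}$ with distinct indices. For finite numbers $c,y_i\ge0$,
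\begin{equation}\label{e-elim}
y_i\le\max_{j\ne i}\{c,\gamma_{ij}(y_j)\}\ \text{ for all }i
\quad\Longrightarrow\quad y_i\le\Gamma(c)\ \text{ for all }i.
\end{equation}
Indeed, from an index $i$ with $y_i>c$, move to an index $j$ with $y_i\le\gamma_{ij}(y_j)$, and repeat. By \eqref{e-sg} no index recurs. So the path ends at an index with $y_j\le c$.

Consider a trajectory of the network on $[-\theta,T]$. Apply \eqref{e-gsi} with $v_j(t)=x_j(\min\{t,T\})$. Then use \eqref{e-elim} with $y_i=\max_{[-\theta,T]}|x_i|$ and $c=\max_i\{\|\xi\|,\sigma_i(\|\xi\|),\gamma_i^u(\|u\|)\}$. The resulting bound does not depend on $T$, so the network is forward complete and GS.

The network is a system \eqref{e-sys} with state delays, a single term and undelayed input $u$. We may take $a_1=0$ and all $b_i=0$, and its ensembles are the Young measures on a cube. Let $\bar x$ be a bounded solution of its averaged system with amplitude $r$.

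Fix $i$ and $T\ge\theta$. Then $\bar x_i(T+\cdot)$ is asymptotic to a trajectory of subsystem $i$ with inputs $v_j=\bar x_j(T+\cdot)$ and some $u_i$ with $\|u_i\|\le r$. If $f_i$ has no delay in $x_i$, this is Lemma~\ref{l-glue} with one term, the signals $v_j$ being absorbed in the dependence on $t$. If $f_i$ is affine in $u_i$, take for $u_i(t)$ the mean of the corresponding components under $\mu_{T+t}$; the two solutions then coincide.

Put $y_i=\limsup|\bar x_i(t)|$. By \eqref{e-agi},
\[
y_i\le\max_{j\ne i}\Big\{\gamma_{ij}\Big(\sup_{t\ge T-\theta}|\bar x_j(t)|\Big),\gamma_i^u(r)\Big\}.
\]
Letting $T\to\infty$ and using \eqref{e-elim} gives $y_i\le\Gamma(\max_j\gamma_j^u(r))$. By Theorem~\ref{t-ens} the network is ISS.\qed

\section{Unbalanced Patterns}

It remains to show that (c), (d) and (e) fail when (a) fails. Fix a cycle $e_1,e_1',\dots,e_m,e_m'$, oriented so that its net delay $\ell$ is positive. Let $\epsilon_j=1$ for $j<m$ and $\epsilon_m=-1$. Put
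\[
w=w_{e_1},\qquad s=\sgn w,\qquad
h=(1-w^2)^2+\sum_{j=1}^m\big(1-\epsilon_jw_{e_j}w_{e_j'}\big)^2.
\]
Each summand of $h$ involves the edges of one term only. For this reason all systems below have the given pattern.

The next lemma describes the mechanism. An input can oscillate arbitrarily fast with $h=0$. But the cycle remembers the oscillation, which cannot be refined indefinitely while $\int h$ stays finite.

\begin{lemma}\label{l-rigid}
Let $\sq_k(t)=\sgn\sin((2k+1)\pi t/\ell)$.
\begin{itemize}
\item[(i)] For each $k\ge0$ there is an input $v^k$ with $\|v^k\|=1$, $w=\sq_k$ and $h=0$ almost everywhere.
\item[(ii)] There is a constant $C_0$ such that $|\int_0^Ts|\le C_0+m\int_0^Th$ for all inputs and all $T\ge0$.
\item[(iii)] If $\int_0^\infty h<\infty$, there is an interval $I\subset[0,\ell]$ such that $\int_{I+N\ell}s$ does not tend to $0$ as the integer $N$ tends to infinity.
\end{itemize}
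\end{lemma}

\begin{proof}
Let $c_1=0$ and $c_{j+1}=c_j-\tau_{e_j'}+\tau_{e_{j+1}}$. Then $c_{m+1}=\ell$, and for every input
\begin{equation}\label{e-chain}
w_{e_j'}(t+c_j)=w_{e_{j+1}}(t+c_{j+1}).
\end{equation}
For (i), define the distinct channels $i(e_j)$ by $w_{e_j}(t+c_j)=\sq_k(t)$, and set the other channels to zero. Since $\sq_k(t+\ell)=-\sq_k(t)$ almost everywhere, \eqref{e-chain} gives $h=0$.

For an arbitrary input, suppose $h(t+c_j)<1$ for all $j\le m$. Then $\epsilon_jw_{e_j}w_{e_j'}>0$ at time $t+c_j$, and \eqref{e-chain} gives $s(t+\ell)=-s(t)$. Consequently, for all $t$,
\begin{equation}\label{e-sign}
|s(t)+s(t+\ell)|\le2\sum_{j=1}^mh(t+c_j).
\end{equation}
Let $c=\max_j|c_j|$. The integrals $2\int_0^Ts$ and $\int_0^T(s(t)+s(t+\ell))\,dt$ differ by at most $2\ell$. Use \eqref{e-sign} on $[c,T-c]$ and the bound $2$ elsewhere. This gives (ii) with $C_0=\ell+2c$.

If $\int_0^\infty h<\infty$, then by \eqref{e-sign} the sequence $(-1)^Ns(\cdot+N\ell)$ is Cauchy in $L^1(0,\ell)$. Its limit has modulus $1$, so it has a nonzero integral over some interval. This proves (iii).
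\end{proof}

\subsection{A Scalar System}

Let $P(w)=(3w-w^3)/2$, and consider
\begin{equation}\label{e-scalar}
\dot x=x\,\big(P(w)-\cos^2x-(m+2)h\big).
\end{equation}
We have $|P(w)-s|=\frac12(|w|-1)^2(|w|+2)\le(1-w^2)^2\le h$. By Lemma~\ref{l-rigid}(ii),
\[
|x(T)|\le|x(0)|\exp\Big(C_0-\int_0^T(\cos^2x+h)\Big).
\]
So the system is GS with zero gain.

Suppose $x(t)\not\to0$. Then $\cos^2x$ and $h$ are integrable. As $\dot x$ is bounded, Barbalat's lemma gives $\cos x(t)\to0$, so $x(t)$ converges to a zero of the cosine. Integrating $\dot x/x$ over $I+N\ell$ now shows that $\int_{I+N\ell}s\to0$ for every $I$. This contradicts Lemma~\ref{l-rigid}(iii). So the system is AG with zero gain.

With the input $v^k$, equation \eqref{e-scalar} reads $\dot x=x(\sq_k-\cos^2x)$. Since $\sq_k\to0$ weak$^*$, its solutions converge, as in Lemma~\ref{l-conv}, to those of $\dot x=-x\cos^2x$. The latter has arbitrarily large equilibria, which rules out an ISS estimate. Thus (c) fails.

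\subsection{A Planar System}

For an input $v$ and a bounded measurable function $D\ge0$, consider
\begin{equation}\label{e-planar}
\dot x_1=-wx_2-Dx_1,\qquad \dot x_2=wx_1-x_2-Dx_2.
\end{equation}
Here $\frac{d}{dt}|x|^2=-2x_2^2-2D|x|^2$. We claim that
\begin{equation}\label{e-claim}
x(t)\not\to0\quad\Longrightarrow\quad\int_0^\infty D<\infty\ \text{ and }\ \int_0^\infty h=\infty.
\end{equation}
Indeed, if $|x|$ decreases to a positive limit, then $D$ and $x_2^2$ are integrable. Hence $x_2\to0$, and $x_1$ has a nonzero limit. Integrating the second equation gives $\int_{I+N\ell}w\to0$ for every $I$. Moreover $|w-s|\le|1-w^2|\le\sqrt h$. If $h$ were integrable, we would get $\int_{I+N\ell}s\to0$, contrary to Lemma~\ref{l-rigid}(iii).

Take $D=h$. By \eqref{e-claim} this system is GS and AG with zero gain. With the inputs $v^k$, its trajectories converge to those of $\dot x_1=0$, $\dot x_2=-x_2$. So it is not ISS, and (d) fails.

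\subsection{A Family of Smooth Systems}

To disprove (e), we let an auxiliary flow decide whether the penalty $h$ is nearly switched off infinitely often. Two classical results are used.

The first concerns the circle diffeomorphisms $A_\lambda(\psi)=\psi+\lambda+\frac1{10}\sin2\pi\psi \pmod 1$, $0\le\lambda\le1$; see \cite[Ch.~I]{dMvS}. Their rotation number is a continuous nondecreasing function of $\lambda$, going from $0$ to $1$. It takes each rational value on a nondegenerate interval. When it is rational, every orbit is asymptotic to a periodic one. When it is irrational, every orbit is dense.

The second is Hurewicz's theorem \cite[Secs.~27.B, 33.B]{Kechris}. Let $Q$ be a countable dense subset of a nonempty compact metric space $C$ without isolated points. Then the nonempty compact subsets of $Q$ do not form a Suslin set in the space of nonempty compact subsets of $C$ with the Hausdorff metric.

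Let $C$ be the set of $\lambda$ near which the rotation number is not constant. It is nonempty and compact, and has no isolated points. Let $Q$ be the set of $\lambda\in C$ for which the rotation number is rational and $0$ is not a periodic point of $A_\lambda$. The set $Q$ is countable, since its points are endpoints of the intervals just mentioned.

The set $Q$ is also dense in $C$. Each neighborhood of a point of $C$ contains the whole interval belonging to some reduced fraction $j/k\in(0,1)$, and both endpoints lie in $C$. The lift of $A_\lambda^k(0)$ is strictly increasing in $\lambda$, so it equals $j$ at no more than one endpoint. The other endpoint is in $Q$.

\emph{The systems.} Let $U$ be an open subset of the unit ball of $\R^3$ with smooth coordinates $(\varphi,\psi,\lambda)\in(\R/\Z)^2\times(-1,2)$. Choose a smooth vector field $Y$, compactly supported in $U$ and with $\dot\lambda=0$, such that for $0\le\lambda\le1$:
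\begin{itemize}
\item $\dot\varphi=1/(2\theta+2)$, and $\dot\psi=0$ for $0\le\varphi\le\frac12$;
\item the return map to $\varphi=0$ is $A_\lambda$.
\end{itemize}
For this, follow on $\frac12\le\varphi\le1$ the linear isotopy from the identity to $A_\lambda$, parametrized to be constant near both ends. Let $\eta\ge0$ be a smooth function on $\R^3$ with zero set $\{0\le\varphi\le\frac12,\ \psi=0,\ 0\le\lambda\le1\}$.

For a nonempty compact $K\subset C$, define
\[
\Phi_K=1-\vartheta(\lambda)+\vartheta(\lambda)\sum_j\dist(I_j,K)\,\vartheta_j(\lambda)
\]
on $U$, and $\Phi_K=1$ outside $U$. Here $\vartheta:(-1,2)\to[0,1]$ is smooth, compactly supported and equal to $1$ on $[0,1]$. The $I_j$ enumerate the open subintervals of $(-1,2)$ with rational endpoints, and $\vartheta_j\ge0$ is smooth with $\{\vartheta_j>0\}=I_j$ and $\|\vartheta_j\|_{C^j}\le2^{-j}$. Then $\Phi_K\ge0$ is smooth, is constant along the orbits of $Y$, and vanishes exactly where $\lambda\in K$. The map $K\mapsto\Phi_K$ is continuous into $C^\infty$.

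Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. The system $\Sigma_K$ has state $(x,y)\in\R^2\times\R^3$. It consists of \eqref{e-planar} together with
\[
D=\eta(y)h+\Phi_K(y)+1-\chi(|x|),\qquad
\dot y=\chi(|x|)Y(y)-\big(1-\chi(|x|)\big)y.
\]
The norm $|x|$ never increases, and $|y|$ does not increase when $|y|\ge1$ or $|x|\le1$. Hence $|y(t)|\le\max\{|x(0)|,|y(0)|\}$, and $\Sigma_K$ is GS. We show that it is AG if and only if $K\subset Q$.

\emph{Suppose $K\subset Q$.} Assume $x(t)\not\to0$ for some trajectory. By \eqref{e-claim}, $D$ is integrable. Since $\chi(|x(t)|)$ is nonincreasing, it equals $1$ for all $t$. So $y$ is an orbit of $Y$, and the constant $\Phi_K(y)$ is zero. Thus $\lambda\in Q$.

The orbit $y$ then approaches a periodic orbit. That orbit misses the zero set of $\eta$, because $0$ is not periodic for $A_\lambda$. Hence $\liminf\eta(y(t))>0$, and $h$ is integrable. This contradicts \eqref{e-claim}. So $x\to0$, and then $y\to0$.

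\emph{Suppose $\lambda\in K\setminus Q$.} Then the orbit of $0$ under $A_\lambda$ is periodic or dense. Let $y$ be the orbit of $Y$ starting at $(0,0,\lambda)$. There are multiples $0=t_0<t_1<\cdots$ of $2\theta+2$ such that $\eta(y(t))\le2^{-j}$ on $[t_j,t_j+\theta]$.

Let $v=v^{k_j}$ on $[t_j,t_{j+1})$, and $v=v^{k_0}$ for $t<0$. Then $h$ is bounded, and it vanishes almost everywhere outside the intervals $[t_j,t_j+\theta]$. So $\eta(y)h$ is integrable.

The integral of $\sq_k$ over any interval is at most $\ell/(2k+1)$ in modulus. If the $k_j$ grow fast enough, then \eqref{e-planar} with $D=0$ satisfies \eqref{e-defect} with $\bar x\equiv(1,0)$ and $L=2$, even with $\delta_N/2$ in place of $\delta_N$. By Lemma~\ref{l-track} it has a solution $\hat x\to(1,0)$, and $|\hat x|\ge1$ by monotonicity. For all large $R$,
\[
x(t)=R\exp\Big(-\int_0^t\eta(y)h\Big)\hat x(t)
\]
satisfies $|x|\ge2$, so $(x,y)$ is a trajectory of $\Sigma_K$. The limit of $|x|$ is a fixed positive multiple of $R$, while $\|v\|=1$. So AG fails.

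The map $K\mapsto\Sigma_K$ is continuous, and continuous preimages of Suslin sets are Suslin. By Hurewicz's theorem, (e) fails. This completes the proof of Theorem~\ref{t-main}.\qed

\begin{remark}\label{r-cont}
Suppose only continuous inputs are admitted. GS and ISS estimates then extend to all inputs, by mollification and Lemma~\ref{l-conv}. The proof of (b) used AG only for continuous inputs. The input that violates AG for $\Sigma_K$ can be made continuous by changing it on sets of rapidly decreasing measure in the successive unit intervals; this preserves \eqref{e-defect} and the integrability of $\eta(y)h$. So Theorem~\ref{t-main} holds in this setting too.
\end{remark}

\section{Conclusion}

For systems with discrete input delays and no state delay, the ISS superposition theorem holds for exactly the balanced patterns. For every other pattern, GS plus AG is strictly weaker than ISS and is not a Suslin condition. Testing AG on ensembles restores the equivalence for all patterns, also with state delays.

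The small-gain theorem of \cite{TWJ} thus applies to subsystems that are not ISS. Its conclusion can nevertheless be strengthened to ISS when the right-hand sides are Lipschitz on bounded sets and each subsystem has no delay in its own state or is affine in its external input. A natural next step is to find the counterpart of the cycle condition for time-varying input delays.

\section*{Appendix A}

\begin{proof}[Proof of Lemma~\ref{l-unif}]
By GS and time invariance there is $\sigma\in\kk_\infty$ such that
\begin{equation}\label{e-restart}
\|x_t\|\le\sigma\big(\max\{\|x_s\|,\rho(\|v\|)\}\big)\qquad(0\le s\le t).
\end{equation}
Put $\gamma(r)=\sigma(2\rho(r))$. Let $b(R,t)$ be the supremum of $\|x_t\|$ over the trajectories with $\|\xi\|\le R$ and $\|x_t\|>\gamma(\|v\|)$, and let it be $0$ if there are none. For such a trajectory, \eqref{e-restart} gives $\rho(\|v\|)<R$, so the whole trajectory is bounded by $\sigma(R)$. In particular $b(R,t)\le\sigma(R)$.

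For the same trajectory choose $j\in\Z$ with $\sigma(2^j)<\|x_t\|\le\sigma(2^{j+1})$. Then $\rho(\|v\|)<2^j$, and \eqref{e-restart} forces $\|x_s\|>2^j$ on $[0,t]$. Hence $t<T(2^j,\sigma(R))$. For each $\delta>0$, only finitely many $j$ are compatible with $\delta\le\|x_t\|\le\sigma(R)$. So $b(R,t)\to0$ as $t\to\infty$.

The function $\bar b(R,t)=\sup_{s\ge\max\{t,0\}}b(R,s)$ is nondecreasing in $R$ and nonincreasing in $t$. Therefore
\[
\beta(R,t)=Re^{-t}+\frac1R\int_R^{2R}\!\int_{t-1}^t\bar b(R',s)\,ds\,dR',\qquad\beta(0,t)=0,
\]
is of class $\kl$ and majorizes $b$. The ISS estimate holds with $\beta$ and $\gamma$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ISW} B. Ingalls, E. D. Sontag and Y. Wang, ``An infinite-time relaxation theorem for differential inclusions,'' \emph{Proc. Amer. Math. Soc.}, vol. 131, pp. 487--499, 2003.

\bibitem{JTP} Z.-P. Jiang, A. R. Teel and L. Praly, ``Small-gain theorem for ISS systems and applications,'' \emph{Math. Control Signals Systems}, vol. 7, pp. 95--120, 1994.

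\bibitem{KJ} I. Karafyllis and Z.-P. Jiang, ``A vector small-gain theorem for general nonlinear control systems,'' \emph{IMA J. Math. Control Inform.}, vol. 28, pp. 309--344, 2011.

\bibitem{KPCW} I. Karafyllis, P. Pepe, A. Chaillet and Y. Wang, ``Is global asymptotic stability necessarily uniform for time-invariant time-delay systems?'' \emph{SIAM J. Control Optim.}, vol. 60, pp. 3237--3261, 2022.

\bibitem{Kechris} A. S. Kechris, \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{MH} J. L. Mancilla-Aguilar and H. Haimovich, ``Forward completeness does not imply bounded reachability sets and global asymptotic stability is not necessarily uniform for time-delay systems,'' arXiv:2308.07130.

\bibitem{dMvS} W. de Melo and S. van Strien, \emph{One-Dimensional Dynamics}. Springer, 1993.

\bibitem{M} A. Mironchenko, ``Small gain theorems for general networks of heterogeneous infinite-dimensional systems,'' \emph{SIAM J. Control Optim.}, vol. 59, pp. 1393--1419, 2021.

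\bibitem{MP} A. Mironchenko and C. Prieur, ``Input-to-state stability of infinite-dimensional systems: recent results and open questions,'' \emph{SIAM Review}, vol. 62, pp. 529--614, 2020.

\bibitem{MW} A. Mironchenko and F. Wirth, ``Characterizations of input-to-state stability for infinite-dimensional systems,'' \emph{IEEE Trans. Automat. Control}, vol. 63, pp. 1692--1707, 2018.

\bibitem{MWCB} A. Mironchenko, F. Wirth, A. Chaillet and L. Brivadis, ``A superposition approach for the ISS Lyapunov-Krasovskii theorem with pointwise dissipation,'' arXiv:2603.15346, 2026.

\bibitem{RV} J. F. Rosenblueth and R. B. Vinter, ``Relaxation procedures for time delay systems,'' \emph{J. Math. Anal. Appl.}, vol. 162, pp. 542--563, 1991.

\bibitem{RWZ} J. F. Rosenblueth, J. Warga and Q. J. Zhu, ``On the characterization of properly relaxed delayed controls,'' \emph{J. Math. Anal. Appl.}, vol. 209, pp. 274--290, 1997.

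\bibitem{Sch} J. Schmid, ``Weak input-to-state stability: characterizations and counterexamples,'' \emph{Math. Control Signals Systems}, vol. 31, pp. 433--454, 2019.

\bibitem{SW} E. D. Sontag and Y. Wang, ``New characterizations of input-to-state stability,'' \emph{IEEE Trans. Automat. Control}, vol. 41, pp. 1283--1294, 1996.

\bibitem{Step} E. Stepanov, ``Relaxation of optimal control problems with shifted controls,'' \emph{J. Nonlinear Convex Anal.}, vol. 3, pp. 207--230, 2002.

\bibitem{TWJ} S. Tiwari, Y. Wang and Z.-P. Jiang, ``A nonlinear small-gain theorem for large-scale time delay systems,'' arXiv:0911.1141, 2009.

\bibitem{Warga} J. Warga, \emph{Optimal Control of Differential and Functional Equations}. Academic Press, 1972.

\bibitem{WZ} J. Warga and Q. J. Zhu, ``A proper relaxation of shifted and delayed controls,'' \emph{J. Math. Anal. Appl.}, vol. 169, pp. 546--561, 1992.

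\end{thebibliography}

\end{document}
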